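# Minimax Off-Policy Evaluation with Hellinger-Misspecified Successor Models: An Unknown Logging Law Gives Horizon Exponent 5/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of a policy's discounted future evaluates every reward without a rollout. We determine how much the horizon $H=1/(1-\gamma)$ must amplify the approximation error of such a model. The state space is finite but arbitrarily large. The data are $n$ independent transitions from an unknown logging law that covers the policy's occupancy, over two horizons, with constant $C$. One of $N$ candidate generators has root-mean-square Hellinger error at most $\varepsilon$ on the initial, logged, and successor states. Bellman completeness is not assumed. With $\alpha=H\sqrt C\,\varepsilon$ and $\sigma=\sqrt{CH\log N/n}$, the minimax total-variation error of the occupancy, for $C\ge8$ and $H\ge2$, is

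$$\Theta\Big(\min\big\{1,\ (\alpha+\sigma)(1+\sqrt H\,\alpha)\big\}\Big).$$

At fixed coverage the error floor is $H\varepsilon+H^{5/2}\varepsilon^2$, capped at one. The optimal worst-case amplification is therefore $H^{5/4}$. The exponent falls to exactly $1$ if the generator outputs transitions instead of states, and to at most $1/2$ if the logging law is known. Under per-step coverage and accuracy along the blocks, on-policy blocks of $m\le H/2$ steps replace $H$ by $H/m$, up to logarithms. The estimators are information-theoretic.

## 1 Introduction

Off-policy evaluation (OPE) predicts the return of a policy from transitions that the policy did not generate. With function approximation, covering the policy and representing its value function are not enough (Foster et al., 2022; Jia et al., 2024). Positive results add an assumption, such as Bellman completeness, a model of the dynamics, or a model of the density ratio.

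Generative successor models represent more than one value function. They map a state–action pair to the whole distribution of its discounted future (Janner et al., 2020; Farebrother et al., 2025). Their main difficulty is the growth of approximation error with the horizon. Bellman Recursion Diffusion (BRD; Anonymous, 2027) bounds this growth by $H$ for one-step targets and by $1/(1-\gamma^m)$ for $m$-step targets, with no behavior model.

Both of BRD's guarantees have a price. Its a priori bound assumes that every Bellman target is fitted uniformly well. Its residual certificate is averaged over full-horizon rollouts of a frozen dynamics model, whose accuracy is assumed separately.

This paper asks what remains when the only representational assumption is that one generator in the class is accurate on average. It is not evident that any useful bound survives. Logged transitions can suggest dynamics that leave the support of the data, where residuals cannot be measured. We show that a generator's predictions of its own future limit this escape, and we compute the limit up to constants. Our contributions are:

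- **Method.** A generator can be certified by its Bellman residual on its own samples (Proposition 3.1). This gives an estimator that needs only approximate realizability and coverage, with known bounds $\varepsilon$ and $C$ (Theorem 3.2).
- **Theory.** For independent transitions on finite spaces, we determine the minimax error in all five parameters $H,C,\varepsilon,N,n$, with no logarithmic gap (Theorem 3.3). No estimator achieves amplification $O(H)$. Misspecification also multiplies the statistical error.
- **Design choices.** We quantify the effect of three choices made in BRD: generating transitions, omitting a behavior model, and using deeper blocks (Theorem 3.4). The first two change the horizon exponent.

## 2 Preliminaries

**Markov chains and generators.** Let $\mathcal X$ be a finite set of state–action pairs. No bound depends on its size. The evaluation policy and the dynamics define a Markov kernel $P$ on $\mathcal X$ and a known initial law $d_0$. We write $P(x)$ for a row, $\nu f$ for an integral, and $\nu\otimes P$ for the law $\nu(x)P(x'|x)$. Throughout, $H=1/(1-\gamma)\ge2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

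A *generator* is any Markov kernel $F$ on $\mathcal X$. Define the target, the version of a generator that includes time zero, and the occupancy by:

$$F_P:=(1-\gamma)\sum_{t\ge0}\gamma^tP^{t+1},\qquad \bar F:=(1-\gamma)I+\gamma F,\qquad d_P:=d_0\bar F_P. \tag{1}$$

The Bellman equation is $F_P=P\bar F_P$. A reward $r:\mathcal X\to[0,1]$ has normalized value $d_Pr$. Hence $\mathrm{TV}(\hat d,d_P)$ is the largest normalized OPE error of $\hat d$ over all such rewards. We also use:

$$D(F,G):=\mathbb E_{x\sim d_0}\mathrm{TV}\big(\bar F(x),\bar G(x)\big)\ \ge\ \mathrm{TV}(d_0\bar F,d_0\bar G).$$

**Off-policy evaluation.** The data are $n$ independent draws from $\mu\otimes P$, where both $\mu$ and $P$ are unknown. A draw is a logged transition with a next action appended from the evaluation policy. The learner has a class $\mathcal F$ of at most $N$ generators, where $N\ge2$.

Let $h^2(p,q):=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. This squared Hellinger distance is at most the KL divergence, so an excess log-loss bounds it.

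**Assumption 1 (Approximate realizability).** *Some $F^\circ\in\mathcal F$ satisfies $\mathbb E_{x\sim\varrho}\,h^2(F^\circ(x),F_P(x))\le\varepsilon^2$ for each $\varrho\in\{d_0,\mu,\mu P\}$.*

**Assumption 2 (Coverage over two horizons).** *$d_P\le C\mu$ and $d_P\bar F_P\le C\mu$.*

Assumption 2 concerns only the evaluation policy. It follows from *per-step coverage*, meaning $d_0P^t\le C\mu$ for all $t\ge0$. Our lower bounds satisfy this stronger condition.

## 3 Self-Audited Bellman Tests

We first give a deterministic certificate (Section 3.1). We then turn it into an estimator (Section 3.2) and state the rates (Section 3.3).

### 3.1 The Certificate: Auditing a Generator on Its Own Samples

The usual residual bound averages over the occupancy of the dynamics under audit. That occupancy may lie outside the data. We use instead the measure obtained from one and two calls to the generator:

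$$\lambda_F:=d_0\bar F+d_0\bar F^2.$$

For generators $F,G$ and kernels $p,q$, define the pointwise distances:

$$e(x):=h\big(F(x),(p\bar F)(x)\big),\quad e'(x):=h\big(G(x),(q\bar G)(x)\big),\quad g(x):=h\big(p(x),q(x)\big). \tag{2}$$

**Proposition 3.1 (Self-audit certificate).** *Let $0\le A\le B$ satisfy:*

$$\lambda_Fe^2\le \frac{A^2}{H^2},\qquad d_0\bar Fe'\le\frac BH,\qquad \lambda_F(e'^2+g^2)\le\frac{B^2}{H}.$$

*Then $D(F,G)\lesssim B(1+\sqrt H A)$. In particular, for every generator $F$ and kernel $p$:*

$$D(F,F_p)\lesssim H\varepsilon_{\rm res}+H^{5/2}\varepsilon_{\rm res}^2,\qquad \varepsilon_{\rm res}^2:=\lambda_Fe^2. \tag{3}$$

The proposition assumes no relation between $\lambda_F$ and the occupancy of $p$. If $p$ is a frozen model, the audit roots in (3) can be drawn without rolling it out.

### 3.2 Tests Between Convex Sets of Data Laws

A residual cannot be estimated pointwise when each state appears only once. However, the data laws with a small residual form a convex set. For a law $\Pi=\nu\otimes p$ on $\mathcal X^2$, put:

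$$\mathrm{Res}_F(\Pi):=h^2\big(\nu\otimes F,\ \nu\otimes(p\bar F)\big)=\nu e^2.$$

Both arguments of $h^2$ are linear in $\Pi$. The following sets are therefore compact and convex:

$$\mathcal S_F:=\{\Pi:\mathrm{Res}_F(\Pi)\le4\varepsilon^2\},\qquad \mathcal S_F^{\rm cov}:=\Big\{\Pi\in\mathcal S_F:\sum_x(\lambda_F-4C\nu)_+(x)\le20C\varepsilon^2\Big\}. \tag{4}$$

Two convex sets can be tested against each other at a rate that depends only on their distance (Lemma C.2).

**Algorithm 1** Self-audited Bellman tests

**Require:** data, class $\mathcal F$, bounds $\varepsilon$ and $C$.

1. Discard every $G\in\mathcal F$ with $\mathcal S_G=\emptyset$.
2. For each ordered pair $(F,G)$ with $\mathcal S_F^{\rm cov}\ne\emptyset$, let $\Delta(F,G)$ be the minimum Hellinger distance between $\mathcal S_F^{\rm cov}$ and $\mathcal S_G$.
3. If $\Delta(F,G)>0$, test these two sets. Say that $F$ *refutes* $G$ if the test selects $\mathcal S_F^{\rm cov}$.
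4. Let $\mathrm{score}(G)$ be the largest $\Delta(F,G)$ over all $F$ that refute $G$, or zero if there is none.
5. Return a generator $\widehat F$ of minimum score, and $\hat d=d_0((1-\gamma)I+\gamma\widehat F)$.

### 3.3 Theoretical Guarantees

Define:

$$\alpha:=H\sqrt C\,\varepsilon,\qquad \sigma:=\sqrt{\frac{CH\log N}{n}},\qquad \Psi(H):=\min\big\{1,(\alpha+\sigma)(1+\sqrt H\alpha)\big\}.$$

We regard $\Psi$ as a function of $H$ with $C,\varepsilon,N,n$ fixed. Let $\sigma_\delta$ be $\sigma$ with $\log(2N/\delta)$ in place of $\log N$.

**Theorem 3.2 (OPE guarantee).** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-\delta$:*

$$D(\widehat F,F_P)\lesssim(\alpha+\sigma_\delta)(1+\sqrt H\alpha). \tag{5}$$

Define the minimax risk as follows, with the inner supremum over pairs satisfying Assumptions 1 and 2:

$$\mathfrak R:=\sup_{\mathcal X,\,d_0,\,|\mathcal F|\le N}\ \inf_{\hat d}\ \sup_{(P,\mu)}\ \mathbb E\,\mathrm{TV}(\hat d,d_P).$$

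**Theorem 3.3 (Minimax rate).** *For all $H\ge2$, $C\ge8$, $N\ge2$, $n\ge1$ and $\varepsilon\ge0$:*

$$\mathfrak R\asymp\Psi(H). \tag{6}$$

*The lower bound holds under per-step coverage. For $N=2$, it holds for the normalized value of a single known reward.*

Fix $C$ and $N$, and let $n\to\infty$. The minimax error then has three regimes:

| Misspecification | Order of the minimax error |
|---|---|
| $\varepsilon\le H^{-3/2}$ | $H\varepsilon$ |
| $H^{-3/2}\le\varepsilon\le H^{-5/4}$ | $H^{5/2}\varepsilon^2$ |
| $\varepsilon\ge H^{-5/4}$ | $1$ |

The largest ratio of error to misspecification is thus of order $H^{5/4}$. In the middle regime, the statistical error $\sigma$ is also multiplied by $\sqrt H\alpha$, which can reach order $H^{1/4}$.

**Theorem 3.4 (What changes the rate).** *Take the parameter ranges of Theorem 3.3.*

*(a) Transition generators. Suppose the candidates are kernels from $\mathcal X$ to $\mathcal X^2$, and Assumption 1 is imposed for the target $\bar F_P(x)\otimes P$. Under Assumption 2, the minimax risk is $\asymp\min\{1,\alpha+\sigma\}$.*

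*(b) Known logging law. Under Assumptions 1 and 2, an estimator that knows $\mu$ achieves risk $\lesssim\sqrt H\varepsilon+\sigma$.*

*(c) Block depth. Suppose each observation is a path of $m\le H/2$ steps of $P$, started from $\mu$. Impose Assumption 1 for $\varrho\in\{d_0,\mu,\mu P,\dots,\mu P^m\}$, and per-step coverage. The minimax risk $\mathfrak R_m$ satisfies:*

$$\Psi(H/m)\lesssim\mathfrak R_m\lesssim\Psi\big(2H\log(nH)/m\big).$$

BRD generates transitions in order to read out rewards. Part (a) shows that accuracy on transitions also removes the second-order term. By part (c), at fixed coverage the misspecification tolerated at depth $m$ is $(m/H)^{5/4}$, up to logarithms.

**Corollary 3.5 (Policy selection).** *Consider $K$ policies, each with a class of at most $N$ generators satisfying Assumption 1. There is a rule that selects a policy for each reward $r:\mathcal X\to[0,1]$ with the following guarantee. With probability at least $1-\delta$, simultaneously for all $r$, its normalized regret against every one of these policies that satisfies Assumption 2 is $\lesssim(\alpha+\sigma_{\delta/K})(1+\sqrt H\alpha)$.*

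## 4 Hard Instances

One five-state chain produces all four terms of (6). This section defines it and explains the exponent. Appendix C.5 contains the proof.

**Setup.** The states are an origin $\mathsf o$, a side state $\mathsf s$, an almost unlogged state $\mathsf u$, and absorbing states $+$ and $-$. For a sign $\theta$, let $\chi_\theta:=\frac23\delta_\theta+\frac13\delta_{-\theta}$. For $0\le a,b\le 1/(4H)$, set:

$$P_\theta(\mathsf o)=a\delta_{\mathsf s}+b\chi_\theta+\frac{\delta_++\delta_-}{4H}+\Big(1-a-b-\frac1{2H}\Big)\delta_{\mathsf o},\qquad P_\theta(\mathsf s)=\chi_\theta,\qquad P_\theta(\mathsf u)=\delta_\theta. \tag{7}$$

The occupancies for the two signs differ by at least a constant times $Hb$.

**Decoys.** We split each state into many copies. A vanishing fraction of the copies are *decoys*, which follow another kernel $Q_\theta$. The policy almost never meets them, but they receive half of the logging mass. The learner cannot identify them, and so sees the average kernel $(P_\theta+Q_\theta)/2$. The main modifications are:

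$$Q_\theta(\mathsf o)=P_\theta(\mathsf o)+2b(\delta_{\mathsf s}-\chi_\theta), \tag{8}$$

$$Q_\theta(\mathsf s)=\tfrac23\delta_{\mathsf u}+\tfrac13\delta_{-\theta}. \tag{9}$$

With both in place, the average kernel depends on $\theta$ only at $\mathsf u$.

**Where the exponent comes from.** Each modification inserts a detour of one step and leaves the destination unchanged. Take $C$ constant.

- Modification (8) adds mass of order $b/H$ to an outcome that already has mass of order $a$. Its squared Hellinger cost is of order $b^2/(H^2a)$.
- Modification (9) costs order $1/H$ at a state with logging mass of order $a$.

Setting both costs to $\varepsilon^2$ gives $a\asymp H\varepsilon^2$ and $b\asymp H^{3/2}\varepsilon^2$. The hidden gap is then $Hb\asymp H^{5/2}\varepsilon^2$.

## 5 Conclusion

Approximate realizability of a successor generator, together with coverage, suffices for OPE from independent transitions. When the logging law is unknown, the optimal worst-case amplification of Hellinger error is $H^{5/4}$ at fixed coverage. The excess over $H$ comes from short detours, which barely change the distribution of future states but hide the dynamics from the data.

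# Supplementary Materials

## A Limitations and Scope

**Computation.** Algorithm 1 compares all pairs of candidates and optimizes over laws on $\mathcal X^2$. It needs the probabilities of the candidates and valid bounds $\varepsilon$ and $C$. We do not claim that denoising or temporal-difference training attains its rate.

**Data model.** The lower bounds use independent roots from a general logging law, on state spaces that grow with $n$. They do not cover complete behavior trajectories. Rewards are given.

**Theory.** The lower bounds concern Hellinger misspecification. Theorem 3.4(b) is only an upper bound, and Theorem 3.4(c) has a logarithmic gap. Our results do not contradict the factor $H$ in BRD, which rests on a different assumption.

## B Related Work

**Off-policy evaluation.** Xie & Jiang (2021) observed that state aggregation can destroy coverage. Foster et al. (2022) and Jia et al. (2024) proved hardness results for realizable value classes. We borrow their devices of hiding state types among many copies and sending the apparent dynamics to poorly covered states. Xi & Xie (2026) use hidden types to obtain sharp horizon lower bounds under completeness. Our construction must keep the entire future distribution accurate, which leads to the two-stage detour (8)–(9).

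**Approximation factors.** Amortila et al. (2023) determine instance-dependent factors for linear value classes. Van der Laan & Kallus (2026) avoid completeness with a bounded convex class of log occupancy ratios, and their approximation term has a factor $\sqrt H$ on the value scale. A ratio class carries information about $\mu$, so their result is closest to Theorem 3.4(b). Huang et al. (2023) estimate occupancies with density features under low-rank dynamics.

**Generative models of future states.** An exact successor model determines the dynamics, since $P=F_P\bar F_P^{-1}$. The case $\varepsilon=0$ therefore reduces to model-based estimation, and our contribution concerns $\varepsilon>0$. Letcher et al. (2026) study a related inversion from action values under sup-norm errors.

**Tools.** The tournament follows Birgé (2006), and Corollary 3.5 uses pessimism as in Xie et al. (2021). The quadratic correction in Lemma C.3 is a form of the total-variance argument (Azar et al., 2013). Stopping at a small potential in Lemma C.4 is in the spirit of Khas'minskii's lemma. The change of discount in Theorem 3.4(c) is the one used by Janner et al. (2020).

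## C Detailed Theoretical Guarantees

**Organization.** Appendix C.1 lists standard facts. Appendices C.2 and C.3 prove Proposition 3.1. Appendix C.4 proves the upper bounds, and Appendix C.5 the lower bound. Appendix C.6 proves Theorem 3.4.

### C.1 Elementary facts

The distance $h$ is a metric and does not increase under Markov kernels. Its square is jointly convex and subadditive over products. Moreover, $h^2\le\mathrm{TV}\le\sqrt2h$ and $h^2(p,q)\le\frac12\sum(p-q)^2/p$.

**Lemma C.1.** *For distributions $p,q$ with $h=h(p,q)$, and any function $f$:*

$$|pf-qf|\le2\sqrt2\,h\sqrt{pf^2}+2h^2\|f\|_\infty, \tag{10}$$

$$\textstyle\sum(p-2q)_+\le4h^2. \tag{11}$$

*For distributions $\nu,\nu'$ and kernels $p,q$:*

$$h^2(\nu\otimes p,\nu'\otimes q)=h^2(\nu,\nu')+\sum_x\sqrt{\nu(x)\nu'(x)}\,h^2(p(x),q(x)). \tag{12}$$

*Proof.* For (10), use $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz. For (11), use $p\le2q+2(\sqrt p-\sqrt q)^2$. For (12), expand $h^2=1-\sum\sqrt{pq}$. □

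We use two published results.

**Lemma C.2 (Robust tests and selection).** *Consider $n$ independent observations on a finite set.*

*(i) (Le Cam, 1986, Section 16.4.) For two nonempty compact convex sets of laws at Hellinger distance $\Delta$, some test errs with probability at most $e^{-n\Delta^2}$ under every law in either set.*

*(ii) (Baraud & Birgé, 2018.) Given laws $\Pi_1,\dots,\Pi_N$ with $N\ge2$, the $\rho$-estimator selects one using only their likelihood ratios at the observations. For every true law $\Pi$, it satisfies $\mathbb E\,h^2(\Pi,\widehat\Pi)\lesssim\min_ih^2(\Pi,\Pi_i)+\log N/n$.*

Part (ii) is needed only for Theorem 3.4(a).

### C.2 A subsolution and a barrier

Throughout this subsection, $e,e',g$ are as in (2).

**Lemma C.3 (Subsolution).** *Let $r:\mathcal X\to[0,1]$ and $\eta\in(0,1]$. Put $V:=\bar Gr$ and $u:=\bar Fr-V+\eta V^2-\eta$. Then $u\le1$, $\bar Fr-\bar Gr\le u+\eta$, and:*

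$$u\le\gamma pu+2e+2e'+4\min\{g,g^2/\eta\}. \tag{13}$$

*Proof.* The first two claims follow because $\bar Fr$ and $V$ take values in $[0,1]$.

The function $\Phi(z):=-z+\eta z^2$ is convex and 1-Lipschitz on $[0,1]$. Let $v^2:=pV^2-(pV)^2\le1/4$, so that $\Phi(pV)=p\Phi(V)-\eta v^2$. Since $V=(1-\gamma)r+\gamma Gr$ and $|Gr-qV|\le\sqrt2e'$:

$$\Phi(V)\le(1-\gamma)\Phi(r)+\gamma\big[p\Phi(V)-\eta v^2+\sqrt2e'+|qV-pV|\big].$$

Similarly, $\bar Fr\le(1-\gamma)r+\gamma[p\bar Fr+\sqrt2e]$. Add the two inequalities and use $r+\Phi(r)\le\eta$:

$$u\le\gamma pu+\gamma\big[\sqrt2(e+e')+|qV-pV|-\eta v^2\big].$$

At each $x$, apply (10) to $V-(pV)(x)$. This gives $|qV-pV|\le2\sqrt2gv+2g^2$. Finally, $2\sqrt2gv-\eta v^2\le\min\{\sqrt2g,2g^2/\eta\}$ and $g^2\le\min\{g,g^2/\eta\}$. □

For $F=F_p$ and $G=F_q$, both residuals vanish. Iterating (13) then gives $u\le4H\bar F_pg^2/\eta$. Optimizing $\eta$ recovers the Hellinger simulation bound, which is trivial when the optimizer exceeds one:

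$$\mathrm{TV}(d_p,d_q)\le4\sqrt{H\,d_pg^2}. \tag{14}$$

The next lemma is the main step. It bounds a subsolution for $p$ using only expectations under the generator.

**Lemma C.4 (Generator barrier).** *Let $c:\mathcal X\to[0,1]$. Suppose $u\le1$ everywhere, and $u\le c+\gamma pu$ wherever $c<1$. Define:*

$$\beta:=\min\{1,He^2\},\qquad k:=c^2+\beta,\qquad\psi:=H\bar Fk.$$

*Then $u\le H\bar F\big(c+36k+700\sqrt{\beta\psi}\big)$.*

*Proof.* **Step 1 (the barrier).** Let $\mathcal G:=\{\psi<1/36\}$ and define:

$$f:=c+36k+700\,\mathbf 1_{\mathcal G}\sqrt{\beta\psi},\qquad\phi:=H\bar Ff.$$

It suffices to show $u\le\phi$. Outside $\mathcal G$, we have $\phi\ge36\psi\ge1\ge u$.

Since $H\bar F\ge I$ entrywise, $\beta\le k\le\psi$. On $\mathcal G$, it follows that $c<1$ and $\beta=He^2$.

**Step 2 (moments).** We have $\|f\|_\infty\le1+72+700/36\le93$. Moreover:

$$c^2\le k,\qquad k^2\le2k,\qquad\mathbf 1_{\mathcal G}\beta\psi\le k/36.$$

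Minkowski's inequality for the measure $H\bar F(x)$ therefore gives, at every $x$:

$$\sqrt{H\bar Ff^2}\le\big(1+36\sqrt2+700/6\big)\sqrt\psi\le169\sqrt\psi.$$

**Step 3 (drift on $\mathcal G$).** By the definition of $\bar F$:

$$\phi-\gamma p\phi=f+\gamma H(F-p\bar F)f.$$

Apply (10) and use $\gamma F\le\bar F$. On $\mathcal G$, since $\beta\le\sqrt{\beta\psi}$:

$$\gamma H|(F-p\bar F)f|\le2\sqrt2\sqrt\beta\sqrt{H\bar Ff^2}+2\beta\|f\|_\infty\le(479+186)\sqrt{\beta\psi}.$$

As $665<700$, we obtain $\phi\ge c+\gamma p\phi$ on $\mathcal G$.

**Step 4 (maximum principle).** Suppose $\max(u-\phi)>0$. By Step 1, a maximizer lies in $\mathcal G$. There $u-\phi\le\gamma p(u-\phi)\le\gamma\max(u-\phi)$, a contradiction. □

### C.3 The self-audit certificate

*Proof of Proposition 3.1.* We may assume $0<B\le1$. Larger $B$ is trivial, and $B=0$ follows by a limit.

Take $\eta=B$ and $c:=\min\{1,\,2e+2e'+4\min(g,g^2/B)\}$. Lemma C.3 verifies the hypotheses of Lemma C.4. The barrier does not depend on $r$, so we may maximize over $r$ at each root. With $d:=d_0\bar F$, this gives:

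$$D(F,G)\le B+H\,dc+36H\,dk+700H\,d\sqrt{\beta\psi}. \tag{15}$$

Since $d\le\lambda_F$ is a probability measure:

$$H\,dc\le2H\sqrt{de^2}+2H\,de'+4H\,dg^2/B\le8B.$$

Next, $c^2\le24(e^2+e'^2+g^2)$ and $H\lambda_F\beta\le A^2$. Hence $H\lambda_Fk\le49B^2$. This bounds both $H\,dk$ and $d\psi=Hd_0\bar F^2k$. By Cauchy–Schwarz:

$$H\,d\sqrt{\beta\psi}\le H\sqrt{d\beta\cdot d\psi}\le7\sqrt H\,AB.$$

Substituting into (15) proves the first claim. For (3), take $q=p$, $G=F_p$ and $A=B=H\varepsilon_{\rm res}$. □

### C.4 The OPE bound

*Proof of Theorem 3.2.* Write $F:=F^\circ$.

**Step 1 (the true law is feasible).** By the triangle inequality, the Bellman equation, and convexity:

$$\sqrt{\mathrm{Res}_F(\mu\otimes P)}\le h(\mu\otimes F,\mu\otimes F_P)+h\big(\mu\otimes(P\bar F_P),\mu\otimes(P\bar F)\big)\le2\varepsilon.$$

Thus Assumption 1 alone gives $\mu\otimes P\in\mathcal S_F$.

We also have $h(d_0\bar F,d_P)\le\varepsilon$. Using $d_P\le C\mu$:

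$$h(d_0\bar F^2,d_P\bar F_P)\le h(d_0\bar F^2,d_P\bar F)+h(d_P\bar F,d_P\bar F_P)\le\varepsilon+\sqrt C\varepsilon\le2\sqrt C\varepsilon.$$

By (11) and Assumption 2, $\sum(\lambda_F-4C\mu)_+\le4\varepsilon^2+16C\varepsilon^2$. Hence $\mu\otimes P\in\mathcal S_F^{\rm cov}$.

**Step 2 (the tournament).** Let $\tau^2:=\log(2N/\delta)/n$. At most $2N$ tests involve $F$ and have separation greater than $\tau$. By Lemma C.2(i), with probability at least $1-\delta$ all of them select the set that belongs to $F$.

On this event, $\mathrm{score}(F)\le\tau$. Also, every $G$ with $\mathrm{score}(G)\le\tau$ has $\Delta(F,G)\le\tau$. Fix any such $G$; the output $\widehat F$ is one.

**Step 3 (changing measures).** Choose $\nu\otimes p\in\mathcal S_F^{\rm cov}$ and $\nu'\otimes q\in\mathcal S_G$ at distance at most $\tau$. Let $\omega:=\min(\nu,\nu')$. By (4) and (12):

$$\nu e^2\le4\varepsilon^2,\qquad\omega e'^2\le4\varepsilon^2,\qquad\omega g^2\le\tau^2,\qquad h^2(\nu,\nu')\le\tau^2.$$

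By (4) and (11):

$$\xi:=\sum(\lambda_F-8C\omega)_+\le\sum(\lambda_F-4C\nu)_++4C\sum(\nu-2\nu')_+\le20C\varepsilon^2+16C\tau^2.$$

The functions $e,e',g$ are at most one, so:

$$\lambda_Fe^2\le36C\varepsilon^2,\qquad\lambda_F(e'^2+g^2)\le8C(4\varepsilon^2+\tau^2)+2\xi,\qquad d_0\bar Fe'\le\sqrt{32C}\,\varepsilon+\xi.$$

The last bound applies Cauchy–Schwarz to the subprobability measure $\min(d_0\bar F,8C\omega)$.

**Step 4 (conclusion).** We may assume $\alpha+\sigma_\delta\le1$. Note that $CH(\varepsilon^2+\tau^2)\le(\alpha+\sigma_\delta)^2$. Proposition 3.1 therefore applies with $A=6\alpha$ and $B$ an absolute multiple of $\alpha+\sigma_\delta$. Adding $D(F,F_P)\le\sqrt2\varepsilon$ proves (5) for $G$. □

The algorithm does not depend on $\delta$. Integrating (5) over $\delta$ gives $\mathfrak R\lesssim\Psi(H)$.

*Proof of Corollary 3.5.* Run the tests for each policy, with $\tau^2=\log(2NK/\delta)/n$. Assign to each policy the smallest value $d_0\bar Gr$ among its candidates of score at most $\tau$. Select the policy with the largest assigned value.

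The bound $\mathrm{score}(F^\circ)\le\tau$ uses only $\mu\otimes P\in\mathcal S_{F^\circ}$. Hence, on the union-bound event, no assigned value exceeds the true one by more than $\sqrt2\varepsilon$. For a covered policy, Steps 2–4 apply to every retained candidate. Combining these two facts bounds the regret. □

### C.5 The minimax lower bound

We use the chain (7). Fix kernels $Q_\theta$ that agree with $P_\theta$ outside $\{\mathsf o,\mathsf s\}$, and let $\widetilde P_\theta:=(P_\theta+Q_\theta)/2$. Define:

$$\ell_\theta(z):=h^2\big(F_{P_\theta}(z),(Q_\theta\bar F_{P_\theta})(z)\big),\qquad \mathrm{Mis}:=\max_\theta\big[\ell_\theta(\mathsf o)+a\,\ell_\theta(\mathsf s)\big],$$

$$\mathrm{Inf}:=h^2\big(\widetilde P_+(\mathsf o),\widetilde P_-(\mathsf o)\big)+a\,h^2\big(\widetilde P_+(\mathsf s),\widetilde P_-(\mathsf s)\big).$$

The chain leaves $\mathsf o$ with probability at most $1/H$ per step. So $\kappa:=\bar F_{P_\theta}(\mathsf o|\mathsf o)$ lies in $[1/2,1]$, and it does not depend on $\theta$. Summing over the exit time gives:

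$$F_{P_\theta}(\mathsf s|\mathsf o)=\kappa a\ge\frac a2,\qquad F_{P_\theta}(\pm|\mathsf o)=H\kappa\Big[\frac1{4H}+(b+\gamma a)\chi_\theta(\pm)\Big]\ge\frac18. \tag{16}$$

In particular, the two values of $\bar F_{P_\theta}(+|\mathsf o)$ differ by at least $\gamma Hb/6\ge Hb/12$.

**Lemma C.5 (Decoy reduction).** *Suppose $\mathrm{Inf}\le\sigma^2/(64H)$. Suppose also that either $\mathrm{Mis}<\alpha^2/H^2$ or $Q_\theta=P_\theta$ for both signs. Then $\mathfrak R\gtrsim Hb$, on instances with per-step coverage.*

*Proof.* **Step 1 (instances).** Let $M:=\lfloor\log_2N\rfloor\ge\frac12\log N$. Let $L$ be a large integer and $\zeta:=1/L$. A state is a triple $(j,z,i)$, with component $j\in[M]$, one of the five states $z$, and label $i\in[L^2]$.

An instance consists of signs $\theta_1,\dots,\theta_M$ and decoy sets $D_{j,z}\subset[L^2]$ of size $L$. From $(j,z,i)$, the chain keeps $j$ and draws a fresh uniform label. It draws $z'$ from $Q_{\theta_j}(z)$ if $i\in D_{j,z}$, and from $P_{\theta_j}(z)$ otherwise. The initial law has $z=\mathsf o$ and uniform $(j,i)$.

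Let $w:=2/C\le1/4$. Define $\mu_Z(\mathsf o)=w$, $\mu_Z(\mathsf s)=w(a+\zeta)$ and $\mu_Z(\mathsf u)=w\zeta$. Split the remaining mass equally between $+$ and $-$. For $L\ge3$, each receives at least $w$.

The logging law draws $j$ uniformly and $z\sim\mu_Z$. A fair coin then decides whether $i$ is uniform on $D_{j,z}$ or on its complement.

The class has one generator for each sign vector, so its size is $2^M\le N$. This generator keeps $j$, draws $z'\sim F_{P_{\theta_j}}(z)$, and draws a uniform label. Neither the class nor $d_0$ depends on the decoy sets.

**Step 2 (coverage).** Along the chain started from $d_0$, the current label is uniform and independent of $(j,z)$. Given $j$, the $z$ coordinate has kernel $P^\zeta:=(1-\zeta)P_{\theta_j}+\zeta Q_{\theta_j}$.

At any time, it is at $\mathsf s$ with probability at most $a+\zeta$, and at $\mathsf u$ with probability at most $\zeta$. Thus $(j,z,i)$ has probability at most $\mu_Z(z)/(wML^2)$. Its logging mass is at least $\mu_Z(z)/(2ML^2)$. The ratio is at most $2/w=C$.

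**Step 3 (misspecification).** The true generator has uniform labels. Its $z$ marginal is $(P_{\theta_j}\bar F_{P^\zeta})(z)$ at an ordinary state and $(Q_{\theta_j}\bar F_{P^\zeta})(z)$ at a decoy.

As $L\to\infty$, the squared error of the matching candidate tends to zero at ordinary states and to $\ell_{\theta_j}(z)$ at decoys. Under $d_0$ and $\mu P$, decoys have probability $\zeta$, so the mean squared error tends to zero. Under $\mu$, its limit is at most $(w/2)\mathrm{Mis}=\mathrm{Mis}/C<\varepsilon^2$. So Assumption 1 holds for large $L$. If $Q_\theta=P_\theta$, the error is exactly zero.

**Step 4 (hiding the decoys).** Draw the decoy sets independently and uniformly. Condition on $j$, $z$, $z'$ and the coin for all $n$ observations.

The root labels within each pair $(j,z)$ are distinct except with probability at most $n^2/(2L)$. Given that they are distinct, permutation symmetry makes them uniform over such tuples. Independent uniform labels have the same two properties. The successor labels are independent and uniform in any case.

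The data law is therefore within $n^2/L$ in total variation of the following experiment. The observations are independent, with $j$ uniform, $(z,z')\sim\mu_Z\otimes\widetilde P_{\theta_j}$, and independent uniform labels.

**Step 5 (Assouad's argument).** In that experiment, flipping one sign changes the law of one observation by $w\,\mathrm{Inf}/M+o(1)$ in squared Hellinger distance. For $n$ observations, the total variation is at most:

$$\sqrt{2nw\,\mathrm{Inf}/M}+o(1)\le\sqrt{\frac{\log N}{16M}}+o(1)\le\frac1{\sqrt8}+o(1).$$

For large $L$, the actual data laws, averaged over the decoy sets, are thus within $1/2$.

Let $T_j:=\{j\}\times\{+\}\times[L^2]$. The mass $d_P(T_j)$ depends on the instance only through $\theta_j$. By (16), its two values differ by at least $Hb/(13M)$ for large $L$. Under uniform signs, the two-point inequality gives:

$$\mathbb E|\hat d(T_j)-d_P(T_j)|\ge\frac12\cdot\frac{Hb}{13M}\cdot\frac12.$$

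The sets $T_j$ are disjoint, so $\mathbb E\,\mathrm{TV}(\hat d,d_P)\ge Hb/104$. For $M=1$, the same argument bounds the error for the reward $\mathbf 1_{T_1}$. □

*Proof of the lower bound in Theorem 3.3.* Let $\bar\alpha:=\min(1,\alpha)$ and $\bar\sigma:=\min(1,\sigma)$. We apply Lemma C.5 four times. Rows of $Q_\theta$ that are not specified equal those of $P_\theta$. If $\varepsilon=0$, only Case 1 is needed.

**Case 1 (sampling error).** Take $a=0$, $b=\bar\sigma/(8H)$ and $Q_\theta=P_\theta$. The rows $P_\pm(\mathsf o)$ differ by $b/3$ at two atoms of mass at least $1/(4H)$. Hence:

$$\mathrm{Inf}=h^2(P_+(\mathsf o),P_-(\mathsf o))\le Hb^2\le\sigma^2/(64H).$$

This gives $\mathfrak R\gtrsim\bar\sigma$.

**Case 2 (first-order bias).** Take $a=0$, $b=\bar\alpha/(4H)$ and $Q_\theta(\mathsf o)=P_{-\theta}(\mathsf o)$. Then $\mathrm{Inf}=0$. The two laws in $\ell_\theta(\mathsf o)$ differ by $\frac b3(\delta_{-\theta}-\delta_\theta)$. By (16), $\mathrm{Mis}\le8b^2/9<\alpha^2/H^2$. This gives $\mathfrak R\gtrsim\bar\alpha$.

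In the remaining cases, use (8) with:

$$b:=\min\{1/(4H),\ \bar\alpha\sqrt a/4\}.$$

The row (8) is nonnegative, and $\widetilde P_\theta(\mathsf o)$ does not depend on $\theta$. Since $\bar F_{P_\theta}(\mathsf s)=\delta_{\mathsf s}/H+\gamma\chi_\theta$, the two laws in $\ell_\theta(\mathsf o)$ differ by $\frac{2b}H(\delta_{\mathsf s}-\chi_\theta)$. By (16) and $a\le1/8$:

$$\ell_\theta(\mathsf o)\le\frac{2b^2}{H^2}\Big(\frac2a+\frac{40}9\Big)\le\frac{6b^2}{H^2a}\le\frac{3\bar\alpha^2}{8H^2}. \tag{17}$$

**Case 3 (interaction).** Take $a=\bar\sigma^2/(64H)$. Then $\mathrm{Inf}\le a$, and (17) bounds $\mathrm{Mis}$. This gives $\mathfrak R\gtrsim\min\{1,\sqrt H\bar\alpha\bar\sigma\}$.

**Case 4 (second-order bias).** Take $a=\bar\alpha^2/(4H)$ and also use (9). Now $\widetilde P_\theta(\mathsf s)$ is uniform on $\{+,-,\mathsf u\}$, so $\mathrm{Inf}=0$.

The two laws in $\ell_\theta(\mathsf s)$ differ by $\frac2{3H}(\delta_{\mathsf u}-\delta_\theta)$, so $\ell_\theta(\mathsf s)\le1/H$. With (17), $\mathrm{Mis}\le5\bar\alpha^2/(8H^2)$. This gives $\mathfrak R\gtrsim\min\{1,\sqrt H\bar\alpha^2\}$.

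The largest of the four bounds is at least a constant times $\Psi(H)$. □

### C.6 Transitions, known logging laws, and blocks

*Proof of Theorem 3.4(a).* **Step 1 (upper bound).** For a candidate $E$, let $P_E(x)$ be the law under $E(x)$ of the second coordinate, given that the first equals $x$. Choose it arbitrarily if that event is null.

For distributions $p,q$ and masses $y,y'\ge0$, minimizing over $y'$ gives:

$$\tfrac12\sum\big(\sqrt{yp}-\sqrt{y'q}\big)^2\ge\tfrac y2\big[1-(1-h^2(p,q))^2\big]\ge\tfrac y2h^2(p,q).$$

Under the target, the conditioning event has mass $y\ge1/H$. The accurate candidate $E^\circ$ therefore satisfies $\mathbb E_\mu h^2(P_{E^\circ}(x),P(x))\le2H\varepsilon^2$.

Apply Lemma C.2(ii) to the laws $\mu\otimes P_E$, whose likelihood ratios do not involve $\mu$. The selected kernel has expected squared error $\lesssim H\varepsilon^2+\log N/n$ under $\mu$. By (14) and coverage, its occupancy has risk $\lesssim\alpha+\sigma$.

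**Step 2 (lower bound).** Use Cases 1 and 2. As candidates, take the transition targets of the labelled chains without decoys. Case 1 is exactly realizable.

In Case 2, write the target as $(1-\gamma)\delta_x\otimes P+\gamma F_P(x)\otimes P$. The second term meets a decoy with probability $\zeta\to0$. By convexity, the limiting squared error at a decoy of $\mathsf o$ is at most:

$$h^2(P_+(\mathsf o),P_-(\mathsf o))/H+\ell_\theta(\mathsf o)\le2b^2<\alpha^2/H^2.$$

It is zero elsewhere. The rest of the proof of Lemma C.5 is unchanged. □

*Proof of Theorem 3.4(b).* **Step 1 (convex sets).** Let $\mathcal J$ be the set of laws $d_{p'}\otimes p'$ over all kernels $p'$. It consists of the laws whose marginals satisfy $J_1=(1-\gamma)d_0+\gamma J_2$, so it is compact and convex.

Let $\hat d_F$ be a Hellinger projection of $d_0\bar F$ onto the distributions bounded by $C\mu$. Define the compact convex set:

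$$\mathcal T_F:=\{\mu\otimes p:\ h(\hat d_F\otimes p,\mathcal J)\le2\varepsilon\}.$$

Since $d_P\le C\mu$, we have $h(\hat d_{F^\circ},d_P)\le2\varepsilon$. Hence $\mu\otimes P\in\mathcal T_{F^\circ}$.

**Step 2 (selection).** Run Algorithm 1 with $\mathcal T_F$ in place of both sets in (4), and output $\hat d_{\widehat F}$. As in Appendix C.4, with probability at least $1-\delta$ there are $\mu\otimes p\in\mathcal T_{F^\circ}$ and $\mu\otimes q\in\mathcal T_{\widehat F}$ at distance at most $\tau$. Then both $\hat d_{F^\circ}\otimes q$ and $\hat d_{\widehat F}\otimes q$ are within $\iota:=2\varepsilon+\sqrt C\tau$ of $\mathcal J$.

**Step 3 (error).** Suppose $h(d\otimes q,d_{p'}\otimes p')\le\iota$. Then $h(d,d_{p'})\le\iota$ and $h(d_{p'}\otimes q,d_{p'}\otimes p')\le2\iota$. By (14), $\mathrm{TV}(d,d_q)\lesssim\sqrt H\iota$.

Apply this to both projections. It gives $\mathrm{TV}(\hat d_{\widehat F},d_P)\lesssim\sqrt H\varepsilon+\sigma_\delta$. Integrate over $\delta$. □

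*Proof of Theorem 3.4(c).* **Step 1 (upper bound).** Let $m_0:=\max\{1,m/(2\log(nH))\}$ and $H':=H/m_0\ge2$. Let $T$ be geometric on $\{1,2,\dots\}$ with mean $m_0$, and put $R:=\mathbb E[P^T]$.

A geometric sum of independent geometric variables is geometric. So the successor kernel of $R$ at horizon $H'$ is exactly $F_P$. Per-step coverage passes from $P$ to $R$. Since $\Pr(T>m)\le(nH)^{-2}$, Assumption 1 holds for $R$ with $\varepsilon+1/(nH)$ in place of $\varepsilon$.

Draw an independent $T$ for each block, and give the pair $(x_0,x_T)$ to Algorithm 1. Except on an event of probability at most $1/(nH^2)$, these pairs are all available and coincide with an independent sample from $\mu\otimes R$.

Apply Theorem 3.2 at horizon $H'$, with parameters $\alpha',\sigma'$. As $H'\ge2$, it bounds $\mathbb E_{d_0}\mathrm{TV}(\widehat F(x),F_P(x))$ up to a factor of two. The added misspecification increases $\alpha'$ by at most $\sqrt C/n\lesssim\sigma'/\sqrt{H'}$, and the exceptional event has probability $\lesssim\sigma'$. Both affect only the constant. The risk is therefore $\lesssim\Psi(H')\le\Psi(2H\log(nH)/m)$.

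**Step 2 (lower bound).** Take the instances of Appendix C.5 at discount $\gamma^m$. Their horizon is $1/(1-\gamma^m)\ge H/m\ge2$.

Slow them down by adding a phase $l\in\{0,\dots,m-1\}$. The state $(x,l)$ moves to $(x,l+1)$ if $l<m-1$. The state $(x,m-1)$ moves to $(x',0)$ with $x'\sim P(x)$. Give the initial and logging laws an independent uniform phase.

Per-step coverage is preserved. An $m$-step block carries exactly the information of one original transition. At discount $\gamma$, the successor kernel at $(x,l)$ is:

$$(1-\gamma)\sum_{i=1}^{m-1-l}\gamma^{i-1}\delta_{(x,l+i)}+\gamma^{m-1-l}\,F_P^{(\gamma^m)}(x)\times\vartheta,$$

where $\vartheta(i)\propto\gamma^i$ on the phases and the superscript gives the discount.

Lift the candidates by the same formula. Their pointwise Hellinger errors do not increase. After at most $m$ steps from the logging law, the $x$ marginal is a mixture of $\mu$ and $\mu P$. So the approximation assumption holds.

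The occupancies of the sets $T_j$ are multiplied by the known factor $\frac1m\sum_{l=0}^{m-1}\gamma^{-l}\ge1$. Step 5 of Lemma C.5 therefore gives $\mathfrak R_m\gtrsim\Psi(1/(1-\gamma^m))\ge\Psi(H/m)$. □
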